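# The Exact Price of an Estimated Propensity for Ensembled Causal Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals under hidden confounding rely on sensitivity bounds, and those bounds are computed from an estimated propensity. The coverage theorem for Caus-Modens (Marmarelis et al., 2023) charges twice the mean absolute error of the bounds for this step. We determine the true charge. For target miscoverage $\alpha$ below an explicit threshold, the worst-case miscoverage of an infinite ensemble is exactly $\alpha\max\{1,\varrho\}$, where $\varrho$ is the mean of a single ratio of true to estimated probability. A corresponding bound holds at every ensemble size. Errors of opposite sign therefore cancel, and an inaccurate propensity can give exact coverage. We then find the least excess length of any valid interval when an $s$-smooth propensity in $d$ dimensions is learned from $n$ units. Under the marginal sensitivity model it has order $n^{-s/(s+d)}$, which is faster than the propensity can be estimated. If a certain cutoff of the sensitivity model varies with the propensity, the exponent falls back to $s/(2s+d)$.

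## 1 Introduction

Observational data seldom record every common cause of treatment and outcome. A sensitivity model limits the influence of the missing causes. A prediction interval for a potential outcome must then cover under every distribution that the limit admits.

Marmarelis et al. (2023) impose the limit on an ensemble of outcome predictors. Their method, Caus-Modens, reweights $m$ predictors within bounds $[\ell,u]$ and reports the most extreme mixture quantiles. The bounds depend on the propensity, so in practice they are replaced by estimates $[\tilde\ell,\tilde u]$. The main theorem of that paper, *Valid Partial Identification*, asserts coverage above $1-2e^{-m\varepsilon^2/2}$ outside an event of probability

$$
\alpha+\varepsilon+2\,\mathbb E\big[\,|\tilde\ell-\ell|\vee|\tilde u-u|\,\big]. \tag{1}
$$

More computation shrinks $\varepsilon$. The last term does not shrink with $m$, and it can easily exceed $\alpha$.

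We replace that term by its best possible form, for the same intervals and for every sensitivity model that the original theorem allows (Theorems 3 and 4). The new form shows how to estimate a propensity at no cost in coverage (Corollary 6). It also leads to the minimax exponent for the cost in length (Theorem 7).

### 1.1 Related Work

The last term of (1) descends from the $L^1$ bound of Lei and Candès (2021) for weighted conformal prediction. Conformal sensitivity analysis (Yin et al., 2022; Jin et al., 2023) also depends on the propensity, and the finite-sample gap of Jin et al. is of first order in the error of the bounds. Doubly robust methods obtain products of nuisance errors, for marginal coverage (Yang et al., 2024) and for bounds on average effects (Dorn et al., 2021). They use a second nuisance estimate, and their validity is asymptotic. Our main bound is conditional on the covariates, holds in finite samples, and concerns the plain plug-in interval.

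The worst case over bounded weights is a mixture of a mean and a conditional value-at-risk, or CVaR (Rockafellar and Uryasev, 2002; Dorn et al., 2021). This connects a finite ensemble to conformal risk control (Angelopoulos et al., 2024), whose device of adding one exchangeable draw we borrow. Yeh et al. (2025) control the CVaR by fixing its dual variable beforehand. Feldman et al. (2026) show that direct calibration of the CVaR is invalid, and our two-type example resembles their i.i.d. counterexample. In these works the risk functional is known. Here it is estimated.

Our validity condition says that a certain ratio is an e-value (Vovk and Wang, 2021). Vovk and Wang (2026) use e-values for prediction under observed confounding. Our lower bounds adapt arguments on the bias–variance trade-off (Low, 1995; Derumigny and Schmidt-Hieber, 2023) and on nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

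### 1.2 Motivation

Bounds that are too narrow lose coverage, and bounds that are too wide gain it. Expression (1) counts both as losses. It is not obvious that the gains can be credited, because the predictors are arbitrary and might respond strongly in one direction and weakly in the other.

Monotonicity rules out the harmful asymmetry. The adversary divides the predictors into an upper and a lower block, and the tail probability of each block falls as the interval grows. This fact alone forces cancellation, with no smoothness condition on the predictors.

## 2 Approach

Fix a treatment $t$, a covariate value $x$, and the training data $\mathcal D$. Probabilities are conditional on all three unless stated otherwise. Let $P$ be the posterior, or estimator distribution, of the model $\Theta$. Model $\theta$ predicts an outcome with continuous survival function $S_\theta(y)$. We use the setting of Marmarelis et al., writing $\ell,u$ for their $\underline\omega,\overline\omega$.

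**Assumption 1 (Modulated Outcomes).** There are bounds $0<\ell\le1\le u<\infty$ and a function $\omega$ with values in $[\ell,u]$ and $\mathbb E_P\,\omega(\Theta)=1$ such that $\mathbb P[Y_t>y]=\mathbb E_P[\omega(\Theta)S_\Theta(y)]$.

**Assumption 2 (Ensemble and Estimates).** The members $\Theta_1,\dots,\Theta_m$ are i.i.d. from $P$. The estimated bounds satisfy $0\le\tilde\ell\le1\le\tilde u<\infty$. The ensemble, the pair $(\tilde\ell,\tilde u)$, and $Y_t$ are mutually independent.

Bounds computed from $\mathcal D$ are constants under our conditioning, so they satisfy the independence requirement. Bounds computed from separate covariate–treatment pairs are random, and it is their errors that will cancel.

**Definition (Cutoff and Inflation).** The *cutoff* $\tau\in(0,1)$ solves $u\tau+\ell(1-\tau)=1$. Put

$$
\kappa=u\tau,\qquad \tilde\kappa=\min\{\tilde u\tau,\ 1-\tilde\ell(1-\tau)\}\in[\tau,1],\qquad \varrho=\mathbb E[\kappa/\tilde\kappa].
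$$

We call $\varrho$ the *inflation*. If $\ell=1$ or $u=1$, then $\omega=1$ almost surely. In that case we set $\ell=u=1$ and take any $\tau$.

Thus $\kappa$ and $\tilde\kappa$ are the largest masses that the true and estimated bounds can place on a set of posterior probability $\tau$.

**Example 1.** With propensity $e=\mathbb P[T=t\mid X=x]$, the marginal sensitivity model (MSM) of Tan (2006) gives $\ell=e+(1-e)/\Gamma$ and $u=e+\Gamma(1-e)$, where $\Gamma>1$. The cutoff is $1/(1+\Gamma)$ for every $e$. Plugging in an estimate $\tilde e$ gives $\varrho=\mathbb E[u/\tilde u]$.

**Example 2.** Masten and Poirier (2018) let the complete propensity differ from $e$ by at most $c$. For $0<c<\min\{e,1-e\}$ this gives $\ell=e/(e+c)$ and $u=e/(e-c)$. The cutoff $(e-c)/(2e)$ varies with $e$.

### 2.1 Quantiles Under Estimated Bounds

For a law $Q$ on models and bounds $0\le\ell'\le1\le u'$, define the worst-case tail

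$$
R^Q_{\ell',u'}(y)=\sup\big\{\mathbb E_Q[w(\Theta)S_\Theta(y)]:\ \ell'\le w\le u',\ \mathbb E_Q\,w=1\big\}.
$$

It is continuous and nonincreasing in $y$. Let $\hat P$ be the empirical law of the ensemble, and put $a=\alpha/2$ for $\alpha\in(0,1)$. The upper endpoint of the Caus-Modens interval $\hat C_\alpha$ is the largest $(1-a)$-quantile among admissible mixtures:

$$
\hat q=\min\{y:\ R^{\hat P}_{\tilde\ell,\tilde u}(y)\le a\}.
$$

The lower endpoint is obtained by reflecting the outcome. By $m=\infty$ we mean that $P$ replaces $\hat P$.

The analysis uses the bounds that share the true cutoff. For $k\in[\tau,1]$, let $R^Q_k$ denote the worst-case tail under

$$
\Big[\frac{1-k}{1-\tau},\ \frac k\tau\Big]. \tag{2}
$$

These ranges grow with $k$. At $k=\kappa$ the range is $[\ell,u]$, and at $k=\tilde\kappa$ it lies inside $[\tilde\ell,\tilde u]$.

## 3 Estimation Properties

Assumptions 1 and 2 are in force, and all proofs are in Appendix B. The first lemma records the known CVaR representation in the form that we need.

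**Lemma 1 (Two Blocks).** *Let $p_v=Q[S_\Theta(y)>v]$, and define*

$$
g(p)=\min\{u'p,\ 1-\ell'(1-p)\},\qquad \psi_\eta(z)=\eta+u'(z-\eta)_+-\ell'(\eta-z)_+ .
$$

*Then*

$$
R^Q_{\ell',u'}(y)=\int_0^1g(p_v)\,dv=\min_{\eta\in[0,1]}\mathbb E_Q\,\psi_\eta(S_\Theta(y)). \tag{3}
$$

*In particular $R^Q_k=kS^++(1-k)S^-$, where $0\le S^-\le S^+\le1$ are nonincreasing functions of $y$ that depend on $Q$ and $\tau$ but not on $k$.*

The next lemma makes the cancellation precise.

**Lemma 2 (Cancellation).** *Let $k\mapsto y_k$ be nondecreasing on $[\tau,1]$. If $K\in[\tau,1]$ is random with $\mathbb E[\kappa/K]\ge1$, then for every fixed $Q$,*

$$
\mathbb E\,R^Q_\kappa(y_K)\le\mathbb E\Big[\frac\kappa K\,R^Q_K(y_K)\Big].
$$

To state the main result, put

$$
\beta(\alpha)=\min\big\{\alpha\max\{1,\varrho\},\ \ \alpha+2\,\mathbb E(\kappa-\tilde\kappa)_+\big\},\qquad c_m=\max_j\mathbb P[\mathrm{Bin}(m,\tau)=j].
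$$

**Theorem 3 (Coverage with Estimated Bounds).** *For every $m\ge1$ and $\alpha\in(0,1)$,*

$$
\mathbb P[Y_t\notin\hat C_\alpha]\ \le\ \Big(1+\frac{u-1}{u}\,c_m\Big)\,\frac{m\,\beta(\alpha)+2u}{m+1}, \tag{4}
$$

*and $c_m\le\frac12\{(m+1)\tau(1-\tau)\}^{-1/2}$. For $m=\infty$ the miscoverage is at most $\beta(\alpha)$.*

Since $\kappa-\tilde\kappa=\max\{\tau(u-\tilde u),\,(1-\tau)(\tilde\ell-\ell)\}$, the quantity $\beta(\alpha)$ never exceeds (1) with $\varepsilon=0$. The original theorem also requires the optimizing weights to take only their two extreme values. That requirement is not needed here.

**Theorem 4 (Exact Worst Case).** *Fix $\ell$, $u$, and the law of $(\tilde\ell,\tilde u)$. Let $M_m$ be the supremum of $\mathbb P[Y_t\notin\hat C_\alpha]$ over all posteriors and admissible $\omega$.*

*(a) If $\tilde\kappa\ge\alpha$ almost surely, which is automatic for $\alpha\le\tau$, then*

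$$
\lim_{m\to\infty}M_m=M_\infty=\alpha\max\{1,\varrho\}.
$$

*In particular, the infinite ensemble covers at level $1-\alpha$ in all cases if and only if $\mathbb E[\kappa/\tilde\kappa]\le1$.*

*(b) If $(\tilde\ell,\tilde u)=(\ell,u)$ and $\alpha<\kappa$, then $M_m=\alpha\big(1+\frac{u-1}{u}c_m\big)+O(1/m)$.*

So neither the inflation nor the coefficient of $m^{-1/2}$ in (4) can be lowered. The same propensity term also holds in the two-level format of the original theorem.

**Proposition 5 (Two-Level Coverage).** *Let $0<\varepsilon<1-\alpha$. With probability at least $1-\beta(\alpha+\varepsilon)$,*

$$
\mathbb P\big[Y_t\in\hat C_\alpha\mid Y_t,\tilde\ell,\tilde u\big]\ \ge\ 1-4\exp\Big\{-\frac{m\varepsilon^2}{4\tilde u(\alpha+\varepsilon)}\Big\}.
$$

This exponent involves the upper weight bound, unlike the original one. Section 4 shows that it must.

Under the MSM, the inflation depends on the propensity estimate through its bias and its squared error. It can be brought down to one without making the estimate accurate.

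**Corollary 6 (Estimates That Cost No Coverage).** *Under the MSM, every estimate $\tilde e\in[0,1]$ satisfies*

$$
\varrho\le1+\frac{\Gamma-1}{u}\,\mathbb E[\tilde e-e]+\frac{(\Gamma-1)^2}{u}\,\mathbb E(\tilde e-e)^2 .
$$

*Moreover, $\varrho\le1$ for each of the following estimates.*

*(i) $\tilde e=N/(n+1)$, where $N\sim\mathrm{Bin}(n,e)$ counts the units assigned to $t$ among $n$ units with covariate $x$.*

*(ii) $\tilde e=\hat e-b-2(\Gamma-1)\sigma^2$, clipped to $[-1/(\Gamma-1),\,1]$, where $\mathbb E\hat e\le e+b$, $\operatorname{Var}\hat e\le\sigma^2$, and $(\Gamma-1)\sigma\le1/2$.*

*Whenever $\varrho\le1$, the interval $\hat C_{\alpha_m}$ covers with probability at least $1-\alpha$, provided that*

$$
\alpha_m:=\frac1m\Big(\frac{(m+1)\alpha}{1+c_m}-2\Gamma\Big)>0 .
$$

The margin in (ii) is a multiple of the variance. A confidence bound for the propensity would need a multiple of the standard deviation. We next show that this difference changes the optimal rate.

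**Assumption 3 (Smooth Propensity).** The treatment is binary, and we have $n$ i.i.d. covariate–treatment pairs independent of everything else. The covariate density on $[0,1]^d$ lies between two positive constants, and $x$ is an interior point. The propensity belongs to the class $\mathcal E$ of functions with values in $[\zeta,1-\zeta]$ and $s$-Hölder seminorm at most $\Lambda$, where $0<\zeta<1/2$ and $s,\Lambda>0$. The bounds are $\ell(e(x))$ and $u(e(x))$ for known $C^2$ functions $0<\ell<1<u$ on $[\zeta/2,1-\zeta/2]$.

Call a prediction rule *valid* if its coverage at $x$ is at least $1-\alpha$ for every $e\in\mathcal E$, every posterior, and every admissible $\omega$. Its *excess length* is its expected Lebesgue measure minus the length of the oracle interval, which uses $m=\infty$ and the true bounds.

Converting probabilities to lengths requires a condition on the tail $R=R^P_{\ell,u}$ near the oracle endpoint $q$. Call the problem *regular* if all predictors are supported in $[-1,1]$ and each of the two tails satisfies

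$$
y-q\le\lambda\,(a-R(y))+C_0\,(a-R(y))^2\qquad\text{for all }y\in[-1,1], \tag{5}
$$

for some $\lambda\in[0,C_0]$. Here $C_0$ is a fixed, sufficiently large constant. By Taylor's theorem and monotonicity, (5) holds for some $C_0$ whenever $R$ is twice differentiable at $q$ with $R'(q)<0$.

**Theorem 7 (Minimax Price in Length).** *Let Assumption 3 hold. Put $r_n=n^{-s/(s+d)}$ if the cutoff $\tau(e)$ is constant, and $r_n=n^{-s/(2s+d)}$ otherwise. The following hold for all large $m$ and $n$.*

*(a) Caus-Modens, run with a suitable propensity estimate and nominal level, is valid. Its excess length is at most $C(r_n+m^{-1/2})$ on every regular problem.*

*(b) Suppose that the cutoff is constant and $u'(e_0)\ne0$ for some $e_0\in(\zeta,1-\zeta)$. Then every valid rule has excess length at least $c\,r_n$ on some regular problem.*

*(c) Suppose that $\tau'(e_0)\ne0$ for some $e_0\in(\zeta,1-\zeta)$, and fix any $\gamma>0$. Then every valid rule has excess length at least $c_\gamma r_n^{1+\gamma}$ on some regular problem.*

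*The constants are positive and do not depend on $m$ or $n$. Parts (b) and (c) apply to randomized rules that know the posterior and output arbitrary measurable sets.*

Under the MSM, the last term of (1) is $2(\Gamma-1)\mathbb E|\tilde e-e|$. No estimator makes it smaller than order $n^{-s/(2s+d)}$ uniformly over $\mathcal E$ (Stone, 1980). Theorem 7 improves the price to $n^{-s/(s+d)}$ and shows that this is final. For $s=2$ and $d=1$, the rate goes from $n^{-2/5}$ to $n^{-2/3}$. For Example 2, by contrast, no method can improve the exponent.

Finally, if coverage is averaged over individuals, the propensity term can be removed without any smoothness.

**Proposition 8 (Arbitrary Propensities).** *Let the MSM and Assumption 1 hold at every $x$, and let $\tilde e(\cdot)\in[0,1]$ be any function of the covariates determined by $\mathcal D$. Calibrate it on $n$ fresh i.i.d. covariate–treatment pairs by Algorithm 1. For a new individual from the same population,*

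$$
\mathbb P[Y_t\notin\hat C(X)]\le\alpha+\frac{5\Gamma}{2\sqrt m}.
$$

*The sum of the interval's two worst-case tails, computed from $\hat P$ and the true propensity, has expectation in $[\alpha-\Gamma\alpha/(n+1),\ \alpha]$.*

## 4 Numerical Evaluations

The figures below evaluate the formulas above. No simulations were run.

**The propensity term.** Take the MSM with $\Gamma=2$, $e=1/2$, $\alpha=0.05$, and $m=\infty$. Let $\tilde e=e\pm\delta$ with equal probabilities. The last two columns are exact worst-case miscoverages from Theorem 4. In the "same data" column, $\tilde e$ is a function of $\mathcal D$, the posterior may vary arbitrarily with $\mathcal D$, and we average over $\mathcal D$.

| $\delta$ | Bound (1), $\varepsilon\to0$ | Same data | Separate data |
|---|---|---|---|
| 0.05 | 0.15 | 0.0509 | 0.0501 |
| 0.10 | 0.25 | 0.0518 | 0.0502 |
| 0.25 | 0.55 | 0.0550 | 0.0514 |
| 0.40 | 0.85 | 0.0591 | 0.0538 |

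**The ensemble term.** With the same bounds known exactly, $m=16$, and $\alpha=0.1$, inequality (4) guarantees coverage $0.71$. The product of the two probabilities in the original theorem stays below $0.30$ for all $\varepsilon\in(0,1-\alpha)$.

**A correction.** The original exponent $m\varepsilon^2/2$ cannot hold for all weight bounds. Take $e=1/2$ and $\Gamma=m-1\ge2$, so that $\tau=1/m$, $\kappa=1/2$, and the optimizing weights can be taken extreme. Use exact bounds and the two-type posterior from the proof of Theorem 4. With probability $(1-1/m)^m\ge1/4$, the ensemble has no member of type A. The miscoverage is therefore at least $1/8$, which exceeds $\alpha+\varepsilon+2e^{-m\varepsilon^2/2}$ when $\alpha+\varepsilon<1/8$ and $m$ is large. The original proof applies Hoeffding's inequality with range $[0,1]$ to summands whose range is $[0,\tilde u]$.

## 5 Discussion

An estimated sensitivity bound affects worst-case coverage through one number, the mean of $\kappa/\tilde\kappa$. Under the MSM, this favors estimating the propensity on separate units and undersmoothing it, because bias is paid at first order and noise only at second order. Those units need no recorded outcomes.

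**Limitations.** We inherit the assumption that potential outcomes come from a reweighting of the posterior. Cancellation is a statement on average over the propensity data, and it needs those data to be independent of the posterior. Exact coverage through Corollary 6 needs $m$ to exceed roughly $2\Gamma/\alpha$. Theorem 7 treats the constants of Assumption 3 as known. It does not claim optimality in $m$, and part (c) determines the exponent but not possible logarithmic factors.

**Conclusion.** The absolute-error term in the Caus-Modens guarantee can be replaced by an exact multiplicative factor in which errors cancel. Whether that cancellation yields a faster rate is decided by whether the cutoff of the sensitivity model depends on the propensity.

## Appendix A. Algorithm

**Algorithm 1 (Propensity Calibration Under the MSM).**

*Input:* the ensemble, $\alpha$, $\Gamma$, a function $\tilde e$, and pairs $(X_j,A_j)_{j=1}^n$ with $A_j=\mathbf 1\{T_j=t\}$.

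1. For $\lambda\in[-1,1]$, let $C_\lambda(x)$ be the Caus-Modens interval at level $\alpha$ that uses the propensity $\tilde e(x)-\lambda$, clipped to $[0,1]$.
2. For $b\in[0,1]$, let $L_\lambda(x,b)$ be the sum of the two worst-case tails of $C_\lambda(x)$, computed from $\hat P$ and the MSM bounds for propensity $b$.
3. Let $\hat\lambda$ be the smallest $\lambda$ with $\Gamma\alpha+\sum_jL_\lambda(X_j,A_j)\le(n+1)\alpha$. If there is none, set $\hat\lambda=1$.

*Output:* $\hat C(\cdot)=C_{\hat\lambda}(\cdot)$.

Step 3 is conformal risk control applied to a loss that involves no outcomes.

## Appendix B. Proofs

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). The uniform distance between a distribution function and its empirical version from $m$ i.i.d. draws is at least $r$ with probability at most $2e^{-2mr^2}$. Its second moment is therefore at most $1/m$. We treat upper endpoints throughout, since lower endpoints follow by reflection.

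**Proof of Lemma 1.** If $\ell'=1$ or $u'=1$, all three expressions in (3) equal the mean of $Z=S_\Theta(y)$. Otherwise let $\tau'$ be the cutoff of $[\ell',u']$. For every admissible $w$ and every $\eta$,

$$
\mathbb E_Q[wZ]=\eta+\mathbb E_Q[w(Z-\eta)]\le\mathbb E_Q\,\psi_\eta(Z).
$$

Choose $\eta\in[0,1]$ with $Q[Z>\eta]\le\tau'\le Q[Z\ge\eta]$. Let $w$ equal $u'$ on $\{Z>\eta\}$ and $\ell'$ on $\{Z<\eta\}$. On $\{Z=\eta\}$, give it the value in $[\ell',u']$ that makes its mean one. This attains equality. The same $w$ satisfies $\mathbb E_Q[w\mathbf 1\{Z>v\}]=g(p_v)$ for every $v$, and integration over $v$ proves (3).

For the bounds (2), the integral equals $kS^++(1-k)S^-$ with

$$
S^+=\int_0^1\frac{\min\{p_v,\tau\}}{\tau}\,dv,\qquad S^-=\int_0^1\frac{(p_v-\tau)_+}{1-\tau}\,dv .
$$

The stated properties are immediate from these formulas. ∎

**Proof of Lemma 2.** Lemma 1 gives the identity

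$$
R^Q_\kappa=\frac\kappa k\,R^Q_k+\Big(1-\frac\kappa k\Big)S^- .
$$

The function $k\mapsto S^-(y_k)$ is nonincreasing, and $1-\kappa/k$ changes from negative to positive at $k=\kappa$. Hence for every $k$,

$$
(1-\kappa/k)\,S^-(y_k)\le(1-\kappa/k)\,S^-(y_\kappa).
$$

At $k=K$ the right side has expectation $(1-\mathbb E[\kappa/K])\,S^-(y_\kappa)\le0$. ∎

**Proof of Theorem 3.** *Step 1: reduction to a common cutoff.* Let $\hat q_k$ be the endpoint computed with the bounds (2). It is nondecreasing in $k$, and $\hat q\ge\hat q_K$ for any $K\in[\tau,\tilde\kappa]$. We use one choice of $K$ for each expression in $\beta(\alpha)$.

For the additive expression, take $K=\tilde\kappa$. For the multiplicative one, take $K=\tilde\kappa$ if $\varrho\ge1$. If $\varrho<1$, take $K=\min\{\tilde\kappa,k_0\}$ with $k_0$ chosen so that $\mathbb E[\kappa/K]=1$. Such a $k_0$ exists because this expectation moves continuously from $u\ge1$ at $k_0=\tau$ to $\varrho$ at $k_0=1$. So the multiplicative choice has $\mathbb E[\kappa/K]=\max\{1,\varrho\}$.

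For $m=\infty$ we have $\mathbb P[Y_t>\hat q]\le\mathbb E R^P_\kappa(\hat q_K)$. Lemma 2 bounds this by $a\max\{1,\varrho\}$. The inequality

$$
R^Q_\kappa-R^Q_k=(\kappa-k)(S^+-S^-)\le(\kappa-k)_+ \tag{6}
$$

bounds it by $a+\mathbb E(\kappa-\tilde\kappa)_+$. Adding the two tails settles this case.

*Step 2: a symmetric endpoint.* Let $m$ be finite, and draw $\Theta_0\sim P$ independently. Write $\bar P$ for the empirical law of $\Theta_0,\dots,\Theta_m$, and $P_{-i}$ for the empirical law without member $i$. Define

$$
y_k=\min_{0\le i\le m}\ \min\{y:R_k^{P_{-i}}(y)\le a\}.
$$

This is symmetric in the members, nondecreasing in $k$, and at most $\hat q_k$. Under the bounds (2), $\psi_\eta(z)\le k/\tau$ for $z,\eta\in[0,1]$. Inserting the minimizer for $P_{-i}$ in (3) therefore gives

$$
R_k^{\bar P}(y)\le\frac{mR_k^{P_{-i}}(y)+k/\tau}{m+1}\qquad\text{for all }i,k,y. \tag{7}
$$

Hold the members fixed, and let $\mathbb E_K$ average over the independent variable $K$. By (7), $R_k^{\bar P}(y_k)\le(ma+k/\tau)/(m+1)$. For the multiplicative choice, Lemma 2 and $\kappa/\tau=u$ yield

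$$
\mathbb E_K R^{\bar P}_\kappa(y_K)\le\frac{mb+u}{m+1} \tag{8}
$$

with $b=a\max\{1,\varrho\}$. For the additive choice, apply (7) at $\kappa$ with the index $i$ that attains $y_K$, and then apply (6). This gives (8) with $b=a+\mathbb E(\kappa-\tilde\kappa)_+$. So one of the two choices has $b=\beta(\alpha)/2$.

*Step 3: the true weights.* Put $\omega_i=\omega(\Theta_i)$ and $z_i=S_{\Theta_i}(y_K)$, and let $W$ be the average of the $m+1$ weights. Assumption 1 and exchangeability give

$$
\mathbb P[Y_t>\hat q]\le\mathbb E[\omega_0z_0]=\mathbb E\Big[\frac1{m+1}\sum_i\omega_iz_i\Big].
$$

Let $\eta$ be an upper $\tau$-quantile of the $z_i$, so that it attains the minimum in (3). Since $\omega_i(z_i-\eta)\le\psi_\eta(z_i)-\eta$,

$$
\frac1{m+1}\sum_i\omega_iz_i\le R^{\bar P}_\kappa(y_K)+\eta\,(W-1). \tag{9}
$$

We have $p_v\ge\tau$ for $v<\eta$, so $0\le\eta\le S^+\le R^{\bar P}_\kappa(y_K)/\kappa$. The right side of (9) is thus at most $R^{\bar P}_\kappa(y_K)\{1+(W-1)_+/\kappa\}$. The variable $W$ depends only on the members, and the bound (8) is deterministic. Hence

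$$
\mathbb P[Y_t>\hat q]\le\Big(1+\frac{\mathbb E(W-1)_+}{\kappa}\Big)\frac{mb+u}{m+1}.
$$

*Step 4: the constant.* Each $\omega_i$ is dominated in convex order by the variable that equals $u$ with probability $\tau$ and $\ell$ otherwise. So $\mathbb E(W-1)_+\le(u-\ell)\,\mathbb E(V-\tau)_+$, where $(m+1)V\sim\mathrm{Bin}(m+1,\tau)$. With $\pi_j=\mathbb P[\mathrm{Bin}(m,\tau)=j]$,

$$
\Big(\frac j{m+1}-\tau\Big)\,\mathbb P\Big[V=\frac j{m+1}\Big]=\tau(1-\tau)(\pi_{j-1}-\pi_j).
$$

Sum over $j>\lfloor(m+1)\tau\rfloor$, and note that $\lfloor(m+1)\tau\rfloor$ is a mode of $\pi$. This gives de Moivre's identity

$$
\mathbb E(V-\tau)_+=\tau(1-\tau)c_m. \tag{10}
$$

Since $(u-\ell)(1-\tau)=u-1$, we obtain $\mathbb E(W-1)_+/\kappa\le c_m(u-1)/u$. Adding the two tails proves (4). The bound on $c_m$ follows from (10) and $\mathbb E(V-\tau)_+\le\frac12(\operatorname{Var}V)^{1/2}$. ∎

**Proof of Theorem 4.** The upper bounds follow from Theorem 3. A posterior concentrated on one model has miscoverage $\alpha$, so $M_m\ge\alpha$.

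Now use two types of model. Type A has posterior probability $\tau$, weight $u$, and predicts the uniform law on $[-2,-1]\cup[1,2]$. Type B has weight $\ell$ and predicts the uniform law on $[-1,1]$. The outcome comes from type A with probability $\kappa$.

Let $\hat p$ be the ensemble's share of type A, and let $\tilde g$ be the function $g$ of Lemma 1 for the estimated bounds. For $y\ge1$, the estimated worst-case tail is $\tilde g(\hat p)S_{\rm A}(y)$. It is at most $a$ at the point $y\in[1,2]$ where $S_{\rm A}(y)=a/\max\{\tilde g(\hat p),\alpha\}$. So $\hat q$ is no larger than that point. Counting both tails,

$$
M_m\ge\alpha\,\mathbb E\Big[\frac{\kappa}{\max\{\tilde g(\hat p),\alpha\}}\Big]. \tag{11}
$$

For (a), note that $\tilde g(\tau)=\tilde\kappa\ge\alpha$. The right side of (11) equals $\alpha\varrho$ for $m=\infty$, and tends to it by bounded convergence.

For (b), write $g(p)=up-(u-\ell)(p-\tau)_+$. The variables $\hat p$ and $V$ can be coupled to within $1/(m+1)$, so (10) gives

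$$
\mathbb E\,g(\hat p)=\kappa\Big(1-\frac{u-1}{u}c_m\Big)+O(1/m).
$$

Because $\kappa>\alpha$, Chebyshev's inequality shows that taking the maximum with $\alpha$ changes this by $O(1/m)$. Jensen's inequality in (11) completes the proof. ∎

**Proof of Proposition 5.** Condition on the estimated bounds. Write $\tilde R$ and $\hat R$ for the worst-case tails under these bounds, with laws $P$ and $\hat P$ respectively. Put $b=(\alpha+\varepsilon)/2$, and let $y$ be the smallest point with $\tilde R(y)=b$. Set $\lambda=(b-a)/(\tilde ub)$ and $\lambda'=\lambda-\lambda^2\tilde u/2\ge0$.

Every variable $Z\in[0,\tilde u]$ satisfies $\mathbb Ee^{-\lambda Z}\le e^{-\lambda'\mathbb EZ}$. Let $\hat p_v$ be the empirical version of $p_v$. Then $\tilde g(\hat p_v)$ is the minimum of two averages of $m$ i.i.d. variables in $[0,\tilde u]$, each with mean at least $\tilde g(p_v)$. Therefore

$$
\mathbb E\exp\{m\lambda'\tilde g(p_v)-m\lambda\tilde g(\hat p_v)\}\le2 .
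$$

Jensen's inequality over $v\in[0,1]$ gives $\mathbb E\exp\{m\lambda'b-m\lambda\hat R(y)\}\le2$. By Markov's inequality,

$$
\mathbb P[\hat q\le y]=\mathbb P[\hat R(y)\le a]\le2\exp\{-m(b-a)^2/(2\tilde ub)\}.
$$

So, with the stated probability, $\hat C_\alpha$ contains the infinite-ensemble interval at level $\alpha+\varepsilon$. By Theorem 3, that interval contains $Y_t$ with probability at least $1-\beta(\alpha+\varepsilon)$. The ensemble is independent of $Y_t$, which proves the claim. ∎

**Proof of Corollary 6.** Suppose that $\tilde u$ equals $u+z$ clipped to $[1,\Gamma+1]$. We claim that

$$
u/\tilde u\le1+(z^2-z)/u. \tag{12}
$$

Without clipping, $u/\tilde u=1-z/u+z^2/(u\tilde u)$ and $\tilde u\ge1$. If $z<1-u$, then $z^2-z\ge u(u-1)$ and $\tilde u=1$. If $u+z>\Gamma+1$, then $z>1$ and $u/\tilde u\le1$. This proves (12), and taking $z=(\Gamma-1)(e-\tilde e)$ gives the first assertion.

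(i) Let $U_0,\dots,U_n$ be i.i.d., equal to $1$ with probability $e$ and to $\Gamma$ otherwise. Their mean is $u$, and $\tilde u$ can be written as $(\Gamma+U_1+\dots+U_n)/(n+1)$. By independence and symmetry,

$$
\varrho=\mathbb E[U_0/\tilde u]\le\mathbb E\Big[\frac{(n+1)U_0}{U_0+\dots+U_n}\Big]=1 .
$$

(ii) The clipping range corresponds to $\tilde u\in[1,\Gamma+1]$ and $\tilde\ell\in[0,1]$. Put $\nu=(\Gamma-1)^2\sigma^2\le1/4$. The unclipped error $z$ has mean at least $2\nu$ and variance at most $\nu$. Shifting $z$ downward can only raise $\varrho$, so assume that its mean is $2\nu$. Then $\mathbb E[z^2-z]\le\nu+4\nu^2-2\nu\le0$, and (12) gives $\varrho\le1$.

The last assertion follows from (4) and $u\le\Gamma$. ∎

**Proof of Theorem 7(a).** Constants may depend on $\alpha$, $C_0$, and the fixed quantities in Assumption 3, but not on $e\in\mathcal E$ or on the posterior.

*The estimate.* Regress $A_j=\mathbf 1\{T_j=t\}$ on the monomials of degree below $s$ in $(X_j-x)/h$, using the units within distance $h$ of $x$. Divide the Gram matrix by $nh^d$. Its mean has eigenvalues between two positive constants, and its entries have variance $O(1/(nh^d))$. By Chebyshev's inequality, its own eigenvalues lie between two positive constants except with probability $O(1/(nh^d))$.

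On that exceptional event put $\hat e=1/2$. Otherwise let $\hat e$ be the intercept. The intercept has $O(nh^d)$ nonzero regression weights, each of size $O(1/(nh^d))$, and it reproduces polynomials. Its conditional bias is therefore $O(h^s)$, and its conditional variance is $O(1/(nh^d))$.

Let $\tilde e$ be $\hat e$ clipped to $[\zeta/2,1-\zeta/2]$. Clipping does not increase the error, and it moves $\hat e$ by at most $2(\hat e-e)^2/\zeta$. Hence

$$
|\mathbb E\tilde e-e|\le C\Big(h^s+\frac1{nh^d}\Big),\qquad \mathbb E(\tilde e-e)^2\le C\Big(h^{2s}+\frac1{nh^d}\Big).
$$

Use the bounds $\ell(\tilde e)$ and $u(\tilde e)$. If the cutoff varies, take $h=n^{-1/(2s+d)}$, so that $\mathbb E|\tilde e-e|\le Cr_n$. If it is constant, take $h=n^{-1/(s+d)}$. Then $\tilde\kappa=\tau u(\tilde e)$, and Taylor's theorem gives

$$
|\varrho-1|+|\mathbb E\tilde\kappa-\kappa|+\mathbb E(\tilde\kappa-\kappa)^2\le Cr_n. \tag{13}
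$$

*Validity.* In both cases $\beta(\alpha')\le\alpha'+Cr_n$ for all $\alpha'\in(0,1)$. By Theorem 3, the nominal level $\alpha'=\alpha-C_1(r_n+m^{-1/2})$ gives a valid rule when $C_1$ is large enough.

*Length.* Let $\hat q$ be the resulting endpoint, and put $a'=\alpha'/2$. Define $\tilde R$ and $\hat R$ as in the proof of Proposition 5. If $\tilde R(\hat q)>a'+r$, then $\hat R\le a'$ at a fixed point where $\tilde R=a'+r$. If $\tilde R(\hat q)<a'-r$, then $\hat R>a'$ at a fixed point where $\tilde R=a'-r$. By (3) and DKW, conditionally on $\tilde e$, these two events have total probability at most $4e^{-2mr^2/\tilde u^2}$. So $\xi=\tilde R(\hat q)-a$ satisfies $\mathbb E\xi^2\le C(r_n^2+1/m)$.

Put $D=R(\hat q)-a$. By (5), it suffices to show that $|\mathbb ED|+\mathbb ED^2\le C(r_n+m^{-1/2})$.

If the cutoff varies, (3) gives $|D|\le|\xi|+C|\tilde e-e|$. Since $D^2\le|D|$, this is enough.

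If the cutoff is constant, let $G=S^+-S^-$ under $P$. By (6),

$$
D=\xi+(\kappa-\tilde\kappa)\,G(\hat q).
$$

With (13), this gives $\mathbb ED^2\le C(r_n+1/m)$. The two terms of $R=\kappa S^++(1-\kappa)S^-$ move in the same direction, so $|G(\hat q)-G(q)|\le|D|/\min\{\kappa,1-\kappa\}$. As $G(q)\in[0,1]$ is deterministic,

$$
|\mathbb ED|\le\mathbb E|\xi|+|\mathbb E\tilde\kappa-\kappa|+C\,\mathbb E\big[(\tilde\kappa-\kappa)^2+D^2\big]\le C(r_n+m^{-1/2}).\qquad∎
$$

**Proof of Theorem 7(b) and (c).** *The posterior.* Put $p=\tau(e_0)$. With posterior probability $p$, the model predicts the uniform law on $[-1,1]$. Otherwise it predicts the triangular density $1-|y|$. At propensity $e$, the largest admissible mass on the uniform model is

$$
k(e)=\min\{p\,u(e),\ 1-(1-p)\,\ell(e)\}.
$$

Let $F_k(z)=kz+(1-k)z^2$. For $y\in[0,1]$ we have $R(y)=\frac12F_{k(e)}(1-y)$. The oracle interval thus has length $2(1-z)$, where $z\in(0,1)$ solves $F_{k(e)}(z)=\alpha$. This solution is smooth in $k$, with a strictly negative derivative. Since $k(e)$ stays in a compact subset of $(0,1)$, the problem is regular with a common $C_0$ for all $e\in\mathcal E$.

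Given a valid rule $\hat C$, put $Z=(1-|\hat C|/2)_+\in[0,1]$. The set $\hat C$ misses mass at least $Z$ under the uniform law, and at least $Z^2$ under the triangular law. Validity therefore implies

$$
F_k(\mathbb EZ)+(1-k)\operatorname{Var}Z=\mathbb EF_k(Z)\le F_k(z).
$$

Since $0<F_k'\le2$ on $[0,1]$,

$$
\mathbb EZ\le z,\qquad \operatorname{Var}Z\le C\,(z-\mathbb EZ). \tag{14}
$$

The excess length is at least $2(z-\mathbb EZ)$.

*The propensities.* Fix a smooth function $f$ supported in the unit ball, with $|f|\le1=f(0)$. For $\vartheta\in[-1,1]$, define

$$
e_\vartheta=e_0+\vartheta\delta f\big((\cdot-x)/h\big),\qquad\delta=c_0h^s .
$$

These lie in $\mathcal E$ when $c_0$ and $h$ are small. The likelihood ratio of the $n$ pairs against $\vartheta=0$ is $\prod_j(1+\vartheta\xi_j)$, where

$$
\xi_j=\delta f\big((X_j-x)/h\big)\,\frac{A_j-e_0}{e_0(1-e_0)} .
$$

Under $\vartheta=0$ the $\xi_j$ are i.i.d. and centered, and $\chi^2:=n\,\mathbb E\xi_1^2\le Cn\delta^2h^d$. Write $z_\vartheta$ and $\mu_\vartheta$ for $z$ and $\mathbb EZ$ under $e_\vartheta$.

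*(b)* Take $h=n^{-1/(s+d)}$, so that $\delta=c_0r_n$ and $\chi^2\le C\delta$. Here $k(e)=p\,u(e)$ and $u'(e_0)\ne0$, so one of $\vartheta=\pm1$ has $z_\vartheta\le z_0-c\delta$. Put $\Delta=z_0-\mu_0\ge0$. The likelihood ratio has variance at most $e^{\chi^2}-1$. By (14) and Cauchy–Schwarz,

$$
c\delta-\Delta\le\mu_0-\mu_\vartheta\le\big\{\operatorname{Var}_0(Z)\,(e^{\chi^2}-1)\big\}^{1/2}\le C\sqrt{\Delta\delta}.
$$

This forces $\Delta\ge c'\delta$.

*(c)* Take $h=n^{-(1+\gamma)/(2s+d)}$, so that $\delta=c_0r_n^{1+\gamma}$ and $\chi^2\le Cn^{-\gamma}$. Fix an integer $J\ge1$ with $\chi^{J+1}=o(\delta)$.

The coefficient of $\vartheta^j$ in the likelihood ratio has squared $L^2$ norm $\binom nj(\chi^2/n)^j\le\chi^{2j}$. Since $|Z|\le1$, the function $\mu_\vartheta$ is within $o(\delta)$ of a polynomial of degree $J$, uniformly over $\vartheta\in[-1,1]$ and over rules.

The two arguments of the minimum in $k(e)$ differ by $(u(e)-\ell(e))(p-\tau(e))$. This difference vanishes at $e_0$ with nonzero derivative. Hence, uniformly on $[-1,1]$,

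$$
z_\vartheta=z_0+\delta\,(b_1\vartheta+b_2|\vartheta|)+o(\delta),\qquad b_2\ne0 .
$$

The function $|\vartheta|$ has positive uniform distance from the polynomials of degree $J$. Together with $\mu_\vartheta\le z_\vartheta$, this gives $\max_\vartheta(z_\vartheta-\mu_\vartheta)\ge c_\gamma\delta$ for all large $n$. ∎

**Proof of Proposition 8.** Condition on the ensemble. Under the MSM, $\kappa$ is affine in the propensity. By Lemma 1, $L_\lambda(x,b)$ is therefore affine in $b$. It is nonincreasing in $\lambda$, and $L_1\le\alpha\le L_{-1}$. It lies in $[0,\Gamma\alpha]$ because $p\le g(p)\le\Gamma p$ for every propensity in $[0,1]$.

It is also continuous in $\lambda$. Indeed, for $k<k'$, (6) gives $R^{\hat P}_{k'}(\hat q_k)-R^{\hat P}_{k'}(\hat q_{k'})\le k'-k$. As $k'\in[\tau,1-\tau]$, each of $S^\pm$ changes by at most $(k'-k)/\tau$ between these two endpoints.

Let $(X_0,A_0)$ belong to the new individual, and let $\bar L_\lambda$ be the average loss over all $n+1$ pairs. Let $\lambda^-$ be the first point with $\bar L_\lambda\le\alpha$. Let $\lambda^+$ be the first point with $\bar L_\lambda\le\alpha-\Gamma\alpha/(n+1)$, or $1$ if there is none. Both are symmetric in the pairs, and $\lambda^-\le\hat\lambda\le\lambda^+$. Exchangeability and continuity give

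$$
\alpha-\frac{\Gamma\alpha}{n+1}\le\mathbb E\bar L_{\lambda^+}\le\mathbb EL_{\hat\lambda}(X_0,A_0)\le\mathbb E\bar L_{\lambda^-}\le\alpha .
$$

The loss is affine in $b$, and $\hat\lambda$ is independent of $(X_0,A_0)$. So $A_0$ may be replaced by $e(X_0)$, which proves the second claim.

For the first claim, fix $x$ and let the ensemble be random again. Put $H(y)=\mathbb P[Y_t>y]$ and $\hat H(y)=m^{-1}\sum_i\omega_iS_{\Theta_i}(y)$. The argument for (9), applied to the $m$ members and their average weight $W$, gives

$$
\hat H(y)\le R^{\hat P}_\kappa(y)+(W-1)_+\qquad\text{for all }y.
$$

Since $\operatorname{Var}\omega_i\le u^2/4$, we have $\mathbb E(W-1)_+\le u/(4\sqrt m)$.

Given the members, draw independent $V_i\in[-\infty,\infty)$ with survival functions $\omega_iS_{\Theta_i}/u$. Then $\hat H/u$ is the conditional mean of their empirical survival function. Jensen's inequality and DKW give $\mathbb E\sup_y|H-\hat H|\le u/\sqrt m$. Thus

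$$
\mathbb E\sup_y\big\{H(y)-R^{\hat P}_\kappa(y)\big\}\le\frac{5\Gamma}{4\sqrt m}.
$$

Apply this to both tails, integrate over $x$, and use the second claim. ∎
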